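# On the Dimension–Distortion Tradeoff for Polynomially Many Points in $\ell_1^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkman and Charikar showed that the Johnson–Lindenstrauss lemma fails in $\ell_1$. We determine how much dimension reduction remains possible when the number of points is polynomial in the dimension. For every real $D\ge 1$, any $n$ points in $\ell_1^d$ embed with distortion $D$ into $d^{1/D}n^{o(1)}$ dimensions of $\ell_1$. For $n=d^{O(1)}$ this is $d^{1/D+o(1)}$. The exponent is optimal: for all fixed $D$ and $\varepsilon>0$ there is a $C$ such that, for large $d$, some set of at most $d^C$ points in $\{0,1\}^d$ requires $d^{1/D-\varepsilon}$ dimensions. Our main tool is a nonlinear truncation that limits the Lipschitz constant of each coordinate while expanding distances by only $1+o(1)$. It also gives every $n$-point subset of $\ell_1$ a nonexpansive map into $n^{o(1)}$ dimensions with average distortion $1+o(1)$. The optimal exponent in terms of $n$ alone remains open.

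Key Words and Phrases: Metric embeddings, dimension reduction, stretch, random partitions

## 1. Introduction

A set of points in a high-dimensional space can often be placed in far fewer dimensions with little change to its distances. We study this for $\ell_1^d$, the space $\mathbb R^d$ with the norm $\|x\|=\sum_i|x_i|$. A map $F$ from a metric space $(X,\Delta)$ to $\ell_1^k$ has *distortion* at most $D$ if, after rescaling,
$$\Delta(x,y)/D\le\|F(x)-F(y)\|\le\Delta(x,y)\qquad\text{for all }x,y\in X.$$
A map satisfying the right-hand inequality is *nonexpansive*.

In Euclidean space, $O(\log n)$ dimensions suffice for $n$ points at any fixed distortion above 1 [Johnson and Lindenstrauss 1984]. In $\ell_1$, Brinkman and Charikar [2005] proved that $n^{\Omega(1/D^2)}$ dimensions can be necessary. They asked whether the exponent can be raised to order $1/D$. They also asked for general schemes that exchange constant distortion for a polynomial saving in dimension.

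We answer both questions when the saving is measured against the dimension $d$ of the input and the number of points is polynomial in $d$. In this setting, distortion $D$ reduces the dimension to its $D$th root, and no smaller power suffices in general.

*Known Results on Dimension Reduction.* Every $n$-point subset of $\ell_1$ embeds isometrically in $\binom n2$ dimensions [Ball 1990]. With distortion $1+\varepsilon$, $O(n/\varepsilon^2)$ dimensions suffice [Newman and Rabinovich 2013]. This improved bounds of Schechtman [1987] and Talagrand [1990], and Reis and Rothvoss [2026] extended it to $n$-dimensional subspaces. For large constant $D$, the best general bound known to us is $O(n/D)$, due to Andoni, Naor and Neiman (see Naor [2018]). None of these bounds saves anything when $n\ge d^2$. Linear maps cannot help much, since they may need $\Omega(d/D^2)$ dimensions for only $O(d)$ points [Charikar and Sahai 2002].

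Lee and Naor [2004] and Regev [2013] found shorter proofs of the Brinkman–Charikar bound. Andoni et al. [2011] proved the lower bound $n^{1-O(1/\log(1/\varepsilon))}$ for distortion $1+\varepsilon$. In terms of the input dimension, these works give $d^{\Omega(1/D^2)}$ for large $D$. The exponent $1/D^2$ has the right order for series-parallel graphs [Brinkman et al. 2007]. For $1<p<\infty$, a recent preprint reduces $n$-point subsets of $L_p$ to $n^{o(1)}$ dimensions at any fixed distortion above 1 [OpenAI 2026].

*Our Results.* We prove three theorems.

1. Any $n$ points in $\ell_1^d$ embed with distortion $D$ into $d^{1/D}n^{o(1)}$ dimensions (Theorem 2.1). The points are arbitrary, and the $o(1)$ is uniform in $d$ and $D$. For example, $d^{100}$ points embed with distortion 2 into $d^{1/2+o(1)}$ dimensions.
2. There are explicit sets of at most $d^m$ points in $\{0,1\}^d$ that require $d^{1/D-\varepsilon}$ dimensions, where $m$ depends only on $D$ and $\varepsilon$, and $d$ is large (Theorem 3.1).
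3. To preserve only some of the distances, while expanding none, one pays only for the pairs being preserved, up to a factor $n^{o(1)}$ in the dimension (Theorem 4.1).

The third theorem implies that $n$-point subsets of $\ell_1$ embed into $n^{o(1)}$ dimensions with average distortion $1+o(1)$, in the sense of Rabinovich [2008]. For comparison, Lee et al. [2005] obtained average distortion $O(\sqrt{\log n})$ into Euclidean space.

We do not settle whether the exponent in terms of $n$ alone has order $1/D$ or $1/D^2$. Our hard sets have too many points to improve the bound $n^{\Omega(1/D^2)}$.

*Organization.* Section 1.1 fixes notation and gives two reductions, and Section 1.2 outlines the proofs. Sections 2, 3 and 4 prove the three theorems in order. Section 5 discusses open problems.

### 1.1. Stretch and Two Reductions

Throughout, $n$ is sufficiently large, constants in $O(\cdot)$ are absolute, and
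$$\eta=(\ln\ln n)^{-1/4},\qquad L=n^{\eta}.$$
Thus $L=n^{o(1)}$, and $L$ exceeds every fixed power of $\ln n$. Whenever a pair of distinct points $x,y\in\ell_1^d$ is under discussion, we write $z=x-y$.

A random function $f:X\to\mathbb R$ has *stretch* at most $s$ on a pair if $|f(x)-f(y)|\le s\,\Delta(x,y)$ always. Stretch was introduced by Charikar and Sahai [2002] and developed by Brinkman and Charikar [2005]. If every pair has small stretch, then a few samples of $f$ reproduce all the expected distances. We use the following vector-valued form of this fact.

**Claim 1.** *Let $X\subset\ell_1$ have at most $n$ points. Let $F:X\to\ell_1^k$ be a random map that is always $(1+O(\eta))$-Lipschitz. Then there is a nonexpansive $F':X\to\ell_1^{k\lceil L\rceil}$ such that every pair satisfies*
$$\|F'(x)-F'(y)\|\ge\mathbf E\|F(x)-F(y)\|-O(\eta)\|z\|.$$

*Proof.* Concatenate $\lceil L\rceil$ independent copies of $F$ and divide by $\lceil L\rceil$. By Hoeffding's inequality, a given distance is within $\eta\|z\|$ of its mean except with probability $2e^{-\Omega(\eta^2L)}<n^{-2}$. Fix an outcome that is good for all pairs and divide by $1+O(\eta)$. □

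The *aspect ratio* of a set is its largest distance divided by its smallest nonzero distance. Call $X\subset\ell_1^d$ *tame* if $|X|\le n$, $2\le d\le n^3$, and the aspect ratio is at most $n^9$. The next claim lets us work with tame sets only.

**Claim 2.** *Let $X\subset\ell_1^d$ with $|X|\le n$ and $2\le d\le n^3$. There are finitely many maps $x\mapsto x^{(j)}\in\ell_1^d$, with tame images $X^{(j)}$, that have the following properties. Write $z^{(j)}=x^{(j)}-y^{(j)}$.*

1. *For every pair, $|z_i|=\sum_j|z_i^{(j)}|$ for all $i$. Apart from at most two indices $j$, the $z^{(j)}$ have total norm at most $\|z\|/n$.*
2. *Given nonexpansive maps $F_j:X^{(j)}\to\ell_1^k$, there is a nonexpansive $F:X\to\ell_1^{2k}$ with*
$$\|F(x)-F(y)\|\ge\sum_j\|F_j(x^{(j)})-F_j(y^{(j)})\|-2\|z\|/n.$$

*Proof.* A *gap* is an interval between consecutive values of one coordinate on $X$. There are fewer than $n^4$ gaps. For $j\in\mathbb Z$, let $x_i^{(j)}$ be the total length of the gaps of coordinate $i$ that lie below $x_i$ and have length in $[n^{5j},n^{5j+5})$. Discard the indices $j$ with no gaps. Then $|z_i|=\sum_j|z_i^{(j)}|$, and the nonzero distances in $X^{(j)}$ lie in $[n^{5j},n^{5j+9}]$.

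Let $j^*$ be the largest index with $z^{(j^*)}\ne0$. The indices $j\le j^*-2$ contribute at most $n^4n^{5j^*-5}\le\|z\|/n$, which proves (1). For (2), take
$$F(x)=\Big(\sum_{j\text{ even}}F_j(x^{(j)}),\ \sum_{j\text{ odd}}F_j(x^{(j)})\Big),$$
and note that $j^*$ and $j^*-1$ go to different halves. □

### 1.2. Proof Overview

Say that coordinate $i$ of $z$ has *level* $v$ if $|z_i|=d^{-v}\|z\|$. Almost all the mass of $z$ lies at levels between $0$ and $1+o(1)$. We will retain any chosen interval of levels of length $\gamma$ using about $d^\gamma$ dimensions. A random interval of length $1/D$, taken cyclically, then retains a $1/D$ fraction of every distance.

There is a well-known linear way to retain an interval of levels: sample the coordinates at a suitable rate, rescale them, and hash them into buckets (see Verbin and Zhang [2012] and Li et al. [2021]). This map is nonexpansive only in expectation. If a pair differs heavily in a sampled coordinate, its distance explodes.

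We therefore first *truncate* the point set. Each coordinate is an integral of threshold cuts. Where a coordinate becomes too steep, we replace its cuts by averages of other cuts that look the same on a small set of nearby points, called a *chart*. Averaging spreads the slope over many coordinates and never increases the $\ell_1$ norm. The same conditional expectation underlies the uniform approximation property of $L_1$ [Pełczyński and Rosenthal 1975].

Distances expand only when nearby points use different charts. We control this with a variant of the gentle partitions of Lee and Naor [2005], in which charts take the place of single centers. The essential point is that charts of $\sqrt{\ln n}$ points bring the loss down to $o(1)$, while a cut has only $n^{o(1)}$ possible patterns on such a chart.

The lower bound follows the recursive constructions of Brinkman and Charikar [2005] and Andoni et al. [2011], with a hypercube in place of a cycle. Its potential function is a form of Regev's [2013] entropy argument. On a hypercube, distances can be preserved only by slopes far above their average. This makes the entropy gain linear in $1/D$ rather than quadratic.

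## 2. Distortion $D$ Reduces the Dimension to Its $D$th Root

**Theorem 2.1.** *For every $d\ge1$ and real $D\ge1$, every set of at most $n$ points in $\ell_1^d$ embeds with distortion at most $D$ into $\ell_1^k$, where*
$$k\le d^{1/D}\,n^{O(\eta)}.$$

### 2.1. Random Charts

The first step works in any metric space. We write $B(x,r)$ for the closed ball.

**Lemma 2.2.** *Let $(X,\Delta)$ have at most $n$ points and let $r>0$. There is a random assignment of a nonempty set $T(x)\subset X$ to each $x\in X$ with the following properties. Let $U(x)$ be the union of all possible values of $T(x)$. For all $x,y\in X$:*

1. *$|T(x)|\le\sqrt{\ln n}$, $\ |U(x)|\le L$, and $U(x)\subset B(x,r)$.*
2. *$\Pr[T(x)\ne T(y)]\le L\,\Delta(x,y)/r$.*
3. *$\mathbf E\big[\Delta(x,T(x))\,\mathbf 1\{T(x)\ne T(y)\}\big]\le\eta^2\Delta(x,y)$.*

*Proof.* Put $N=\lfloor\sqrt{\ln n}\rfloor$, $K=(\ln\ln n)^2$, $J=\lfloor\ln L/(4\ln K)\rfloor$ and $a_j=rK^{-j}$. Since $\ln\ln n=\eta^{-4}$,
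$$K^{2J}\le\sqrt L,\qquad \frac{\ln n}{J\ln N}=O\big(\eta^3\ln(1/\eta)\big),\qquad\frac{\ln N}{K}=O(\eta^4).\tag{1}$$

For $1\le j\le 2J$, call $x$ *good at $j$* if $|B(x,a_{j-1})|\le N|B(x,a_j)|$. Each point fails to be good at no more than $\ln n/\ln N\le J$ indices. Let $Z_j$ be a maximal set of points that are good at $j$ and have pairwise distances greater than $2a_j$.

Every ball of radius $a_{j-1}/4$ contains at most $N$ points of $Z_j$. To see this, choose among these points a point $c$ minimizing $|B(c,a_j)|$. Their balls of radius $a_j$ are disjoint and lie in $B(c,a_{j-1})$, which has at most $N|B(c,a_j)|$ points.

Now make the following independent choices:

- a uniform $\zeta\in[2,4]$ and a uniform $v\in\{1,\dots,J\}$;
- for each $j$, a uniform $\theta_j\in[a_{j-1}/32,\,a_{j-1}/16]$ and a uniform ordering of $Z_j$.

Call $j$ *usable* for $x$ if $\Delta(x,Z_j)\le\zeta a_j$. If $x$ is good at $j$ then $j$ is usable, so $x$ has at least $J$ usable indices. Let $j(x)$ be the $v$th smallest. Let $c_j(x)$ be the first point of $Z_j$ within distance $\theta_j$ of $x$. It exists for usable $j$, since $K\ge128$. Define
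$$T(x)=Z_j\cap B\big(c_j(x),\,a_{j-1}/8\big),\qquad j=j(x).$$
This set lies in $Z_j\cap B(x,a_{j-1}/4)$. Hence $|T(x)|\le N$ and $|U(x)|\le 2JN\le L$, and property 1 holds. The set also contains a point of $Z_j$ nearest to $x$, so $\Delta(x,T(x))\le4a_{j(x)}$.

Fix $x,y$ and put $\delta=\Delta(x,y)$. Let $\mathcal A_j$ be the event that $j$ is usable for exactly one of them. Then $\Pr[\mathcal A_j]\le\delta/(2a_j)$. Moreover $\mathcal A_j$ is impossible if both points are good at $j$, so it is possible for at most $2\ln n/\ln N$ indices.

Let $\mathcal C_j$ be the event that $c_j(x)$ and $c_j(y)$ exist and differ. We claim that $\Pr[\mathcal C_j]=O(\ln N)\,\delta/a_{j-1}$, by the argument of Calinescu et al. [2005]. We may assume $\delta\le a_{j-1}/16$, so at most $N$ points of $Z_j$ can be within $\theta_j$ of $\{x,y\}$. Sort them by distance to $\{x,y\}$. On $\mathcal C_j$, the first point in the random ordering whose $\theta_j$-ball meets $\{x,y\}$ captures just one of $x,y$. For the $l$th closest point, this requires that it precede the $l-1$ closer points and that $\theta_j$ fall in an interval of length at most $\delta$. The probability is at most $32\delta/(l\,a_{j-1})$. Summing over $l$ proves the claim.

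If $T(x)\ne T(y)$, then either $\mathcal A_j$ occurs for some $j\le j(x)$, or $j(x)=j(y)$ and $\mathcal C_{j(x)}$ occurs. A union bound gives probability $O(\ln N)\,\delta/a_{2J}\le L\delta/r$, which is property 2.

Given all choices except $v$, the index $j(x)$ takes each value with probability at most $1/J$. So the expectation in property 3 is at most
$$\sum_j\Pr[\mathcal A_j]\sum_{l\ge j}\frac{4a_l}{J}+\sum_j\Pr[\mathcal C_j]\frac{4a_j}{J}=O\Big(\frac{\ln n}{J\ln N}+\frac{\ln N}{K}\Big)\delta.$$
By (1), this is at most $\eta^2\delta$. □

### 2.2. Truncating the Coordinates

A function $h:[d]\to[q]$ sorts the coordinates into $q$ *buckets*. Its *bucket map* $H:\ell_1^d\to\ell_1^q$ is given by $(Hz)_a=\sum_{h(i)=a}z_i$. This map is linear and nonexpansive.

**Lemma 2.3.** *Let $X\subset\ell_1^d$ be tame, let $\lambda\ge1/d$, and let $h:[d]\to[q]$ have bucket map $H$. There is a map $G:X\to\ell_1^d$ such that for every pair, the vector $g=G(x)-G(y)$ satisfies:*

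*(a) $\|g\|+\|H(z-g)\|\le(1+O(\eta))\|z\|$.*

*(b) $|g_i|\le\lambda qL^6\|z\|$ for every $i$.*

*(c) $\sum_{i\notin P}|g_i-z_i|\le O(\eta)\|z\|$ for some set $P\subset[d]$, depending on the pair, with $|P|\le L^2/\lambda$.*

*Proof.* Rescale and translate so that the smallest distance is 1 and $X\subset[0,n^9]^d$. Give $\Omega=[d]\times[0,n^9]$ the product of counting measure and Lebesgue measure. Each $\omega=(i,\tau)\in\Omega$ defines a *cut* $\chi_\omega(x)=\mathbf 1\{x_i>\tau\}$, and
$$x_i=\int\chi_{i,\tau}(x)\,d\tau,\qquad\|x-y\|=\int_\Omega|\chi_\omega(x)-\chi_\omega(y)|\,d\omega.$$
Let $r_b=n^{12}L^{-2b}$ and $M=\lceil7/\eta\rceil$. Then $\lambda r_0\ge n^9$ and $r_M<1$.

*Modifying the cuts.* Consider a sequence $T_1,\dots,T_M$ of nonempty subsets of $X$, each of size at most $\sqrt{\ln n}$. Let $t_b$ be the first point of $T_b$ in a fixed ordering of $X$. Set $\Omega_0=\Omega$ and
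$$\Omega_b=\{(i,\tau)\in\Omega_{b-1}:|\tau-t_{b,i}|\le\lambda r_b\},\qquad S_b=\Omega_{b-1}\setminus\Omega_b.$$
For every $b\ge0$,
$$\text{the cuts in $\Omega_b$ from any one coordinate have measure at most }2\lambda r_b.\tag{2}$$

Divide $S_b$ into *classes* according to the bucket $h(i)$ and the restriction of $\chi_{i,\tau}$ to $T_b$. There are at most $q2^{|T_b|}\le qL$ classes. A class is *averaged* if its restriction is nonconstant and its measure is at least $r_b/(qL^3)$. All other cuts in $S_b$ are *frozen*. Define $\psi_\omega:X\to[0,1]$ as follows.

- If $\omega$ is in an averaged class $c$, then $\psi_\omega=|c|^{-1}\int_c\chi_{\omega'}\,d\omega'$.
- If $\omega\in S_b$ is frozen, then $\psi_\omega$ is the constant $\chi_\omega(t_b)$.
- If $\omega\in\Omega_M$, then $\psi_\omega=\chi_\omega$.

The set $S_b$, and the functions $\psi_\omega$ for $\omega\in S_b$, depend only on $T_1,\dots,T_b$.

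We next show that
$$e_b(x):=\int_{S_b}|\psi_\omega(x)-\chi_\omega(x)|\,d\omega\le2\operatorname{dist}(x,T_b)+r_b/L^2.\tag{3}$$
The frozen classes with nonconstant restriction have total measure at most $r_b/L^2$. Let $c$ be any other class, and let $t\in T_b$ be nearest to $x$. On $c$ we have $\psi_\omega(t)=\chi_\omega(t)$ and
$$\int_c|\psi_\omega(x)-\psi_\omega(t)|\le\int_c|\chi_\omega(x)-\chi_\omega(t)|.$$
These classes therefore contribute at most $2\|x-t\|$, which proves (3).

*The map.* For each $b$, independently draw an assignment $T_b(\cdot)$ from Lemma 2.2 with $r=r_b$. Let $\psi^x_\omega$ be the functions built from $T_1(x),\dots,T_M(x)$, and compute $e_b(x)$ from the same sequence. Define
$$G_i(x)=\mathbf E\int\psi^x_{i,\tau}(x)\,d\tau.$$

Fix a pair $x,y$. Let $\beta$ be the first $b$ with $T_b(x)\ne T_b(y)$. It exists because $T_M(x)=\{x\}$ and $T_M(y)=\{y\}$. The two points share the set $\Omega_{\beta-1}$, and outside this set they share the functions $\psi_\omega$. Define a random vector $u$ by
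$$u_i=\int_{(i,\tau)\notin\Omega_{\beta-1}}\big(\psi_{i,\tau}(x)-\psi_{i,\tau}(y)\big)\,d\tau+\int_{(i,\tau)\in\Omega_{\beta-1}}\big(\chi_{i,\tau}(x)-\chi_{i,\tau}(y)\big)\,d\tau.$$
Then $\|g-\mathbf Eu\|\le\mathbf E\sum_{b\ge\beta}(e_b(x)+e_b(y))$.

By (3), $e_b(x)\le3r_b$ always, so $\sum_{b'>b}e_{b'}(x)\le4r_b/L^2$. Properties 2 and 3 of Lemma 2.2 now give
$$\mathbf E\sum_{b\ge\beta}e_b(x)\le\sum_{b=1}^M\mathbf E\Big[\mathbf 1\{T_b(x)\ne T_b(y)\}\Big(2\operatorname{dist}(x,T_b(x))+\frac{5r_b}{L^2}\Big)\Big]\le M\Big(2\eta^2+\frac5L\Big)\|z\|.$$
The same bound holds for $y$. Hence
$$\|g-\mathbf Eu\|\le O(\eta)\|z\|.\tag{4}$$

*Proof of (a).* Let $\Gamma$ be the set of frozen cuts outside $\Omega_{\beta-1}$. These cuts contribute nothing to $u$, and averaging does not increase the $L_1$ norm. Therefore
$$\|u\|\le\int_{\Omega\setminus\Gamma}|\chi_\omega(x)-\chi_\omega(y)|.$$
Each class lies in one bucket, so averaging preserves bucket sums. Only $\Gamma$ contributes to $H(z-u)$, and
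$$\|H(z-u)\|\le\int_\Gamma|\chi_\omega(x)-\chi_\omega(y)|.$$
Thus $\|u\|+\|H(z-u)\|\le\|z\|$. Convexity and (4) give (a).

*Proof of (b).* We bound $\int(\psi^x_{i,\tau}(x)-\psi^y_{i,\tau}(y))\,d\tau$, whose expectation is $g_i$. By (2), the cuts in $\Omega_{\beta-1}$ contribute at most $2\lambda r_{\beta-1}$ in absolute value. This has expectation at most
$$\sum_{b=1}^M2\lambda r_{b-1}\cdot\frac{L\|z\|}{r_b}=2M\lambda L^3\|z\|.$$
The cuts in $\Gamma$ contribute zero. By (2) again, an averaged class $c\subset S_b$ with $b<\beta$ contributes at most
$$\frac{2\lambda r_{b-1}}{|c|}\int_c|\chi_\omega(x)-\chi_\omega(y)|\le2\lambda qL^5\int_c|\chi_\omega(x)-\chi_\omega(y)|.$$
The classes are disjoint, so together they contribute at most $2\lambda qL^5\|z\|$. This proves (b).

*Proof of (c).* Let $U_b(\cdot)$ be the sets from Lemma 2.2 for radius $r_b$. Put $i$ in $P$ if $|w_i-t_i|>\lambda r_b/2$ for some $b$, some $w\in\{x,y\}$ and some $t\in U_b(w)$. Since $\|w-t\|\le r_b$, each triple $(b,w,t)$ accounts for at most $2/\lambda$ coordinates. Hence $|P|\le4ML/\lambda\le L^2/\lambda$.

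Let $i\notin P$ and $b<\beta$, and write $T_b=T_b(x)=T_b(y)$. The $i$th coordinates of $x$, $y$ and all points of $T_b$ are within $\lambda r_b$ of $t_{b,i}$. So every cut $(i,\tau)\in S_b$ is constant on $T_b\cup\{x,y\}$. Such a cut is frozen, and it contributes zero to both $u_i$ and $z_i$. Thus $u_i=z_i$ always, and (c) follows from (4). □

### 2.3. Sampling and Hashing

Property (b) makes it safe to sample the coordinates of $G$. Let $p=\min(1,\lambda qL^7)$. For $I\subset[d]$, let $\widetilde G_i=G_i/p$ if $i\in I$ and $\widetilde G_i=0$ otherwise. Write $\tilde g=\widetilde G(x)-\widetilde G(y)$.

**Claim 3.** *In the setting of Lemma 2.3, suppose that a set $W_{xy}\subset[d]$ is given for each pair. There is a set $I$ such that, for every pair and both $W=W_{xy}$ and $W=[d]$,*
$$\Big|\sum_{i\in W}|\tilde g_i|-\sum_{i\in W}|g_i|\Big|\le\eta\|z\|,\qquad|I\cap W|\le2p|W|+L.$$

*Proof.* If $p=1$, take $I=[d]$. Otherwise include each coordinate independently with probability $p$. By (b), $|\tilde g_i|\le\|z\|/L$. By (a), these terms have total mean at most $2\|z\|$. Bernstein's inequality shows that each required bound fails with probability at most $2e^{-\Omega(\eta^2L)}$. There are $O(n^2)$ such bounds. □

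We also need the standard fact that hashing preserves a small set of coordinates.

**Claim 4.** *Let $u\in\mathbb R^d$ and $V\subset[d]$, and let $h:[d]\to[q]$ be uniformly random. Then*
$$\mathbf E\sum_{a\in h(V)}|(Hu)_a|\ge\sum_{i\in V}|u_i|-\frac{|V|}{q}\|u\|.$$

*Proof.* For each $i\in V$, consider the term $|u_i|-\sum_{j\ne i,\,h(j)=h(i)}|u_j|$. If bucket $a$ contains one element of $V$, its term is at most $|(Hu)_a|$. If it contains two or more, their terms have nonpositive sum. Add these inequalities and take expectations. □

Let $\mu_z[\alpha_1,\alpha_2]$ be the sum of $|z_i|$ over the coordinates with $\alpha_1\|z\|\le|z_i|\le\alpha_2\|z\|$. The next lemma retains one interval of levels. The lemma after it retains an interval that wraps around from the lightest coordinates to the heaviest.

**Lemma 2.4.** *Let $X\subset\ell_1^d$ be tame, $1/d\le\alpha\le1$ and $w\ge1$. There is a random map $F$ into at most $wL^{12}$ dimensions that is always $(1+O(\eta))$-Lipschitz and satisfies, for every pair,*
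$$\mathbf E\|F(x)-F(y)\|\ge\mu_z[\alpha/w,\alpha]-O(\eta)\|z\|.$$

*Proof.* Apply Lemma 2.3 with $q=1$ and $\lambda=\alpha L^3$. Let $W=W_{xy}$ be the set of coordinates counted in $\mu_z[\alpha/w,\alpha]$. Those in $P$ have total mass at most $|P|\alpha\|z\|\le\|z\|/L$. Choose $I$ by Claim 3. Then (a) and (c) give
$$\|\tilde g\|\le(1+O(\eta))\|z\|,\qquad\sum_{i\in I\cap W}|\tilde g_i|\ge\mu_z[\alpha/w,\alpha]-O(\eta)\|z\|.$$
Since $|W|\le w/\alpha$ and $p\le\alpha L^{10}$, we have $|I\cap W|\le3wL^{10}$. Let $F$ be $\widetilde G$ followed by a random bucket map with $\lfloor wL^{12}\rfloor$ buckets, and apply Claim 4 with $V=I\cap W$. □

**Lemma 2.5.** *Let $X\subset\ell_1^d$ be tame and $1/d\le\alpha<\alpha'\le1$. There is a random map $F$ into at most $(\alpha d/\alpha')L^{12}$ dimensions that is always $(1+O(\eta))$-Lipschitz and satisfies, for every pair,*
$$\mathbf E\|F(x)-F(y)\|\ge\mu_z[0,\alpha]+\mu_z[\alpha',1]-O(\eta)\|z\|.$$

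*Proof.* Let $q=\lceil L/\alpha'\rceil$ and $\lambda=\alpha L^3$, and choose $h:[d]\to[q]$ uniformly. Given $h$, take $G$ from Lemma 2.3 and $I$ from Claim 3, with every $W_{xy}=[d]$. Set
$$F(x)=\big(\widetilde G(x),\ H(x-G(x))\big).$$
This uses $|I|+q\le2pd+L+q\le(\alpha d/\alpha')L^{12}$ dimensions. The distance $\|F(x)-F(y)\|$ is within $\eta\|z\|$ of $\|g\|+\|H(z-g)\|$, so (a) gives the Lipschitz bound.

Let $W$ and $V$ be the coordinates counted in $\mu_z[0,\alpha]$ and $\mu_z[\alpha',1]$, respectively. They are disjoint, and $|V|/q\le1/L$. For a bucket $a\in h(V)$, the triangle inequality gives
$$\sum_{h(i)=a}|g_i|+|(H(z-g))_a|\ge|(Hz)_a|.$$
In the other buckets we use (c), noting again that $W\cap P$ has mass at most $\|z\|/L$. Altogether,
$$\|g\|+\|H(z-g)\|\ge\sum_{a\in h(V)}|(Hz)_a|+\sum_{i\in W,\ h(i)\notin h(V)}|z_i|-O(\eta)\|z\|.$$
By Claim 4, the first sum has expectation at least $\mu_z[\alpha',1]-\|z\|/L$. The second has expectation at least $(1-1/L)\mu_z[0,\alpha]$. □

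### 2.4. Proof of Theorem 2.1

The case $d=1$ is trivial. By Ball's isometric bound we may assume $2\le d\le n^2$.

First let $X$ be tame, and fix $0<\gamma<1$. Choose $\sigma\in[0,1]$ uniformly and put $\alpha=d^{-\sigma}$.

- If $\sigma+\gamma\le1$, use Lemma 2.4 with $w=d^\gamma$.
- Otherwise, use Lemma 2.5 with $\alpha'=d^{1-\sigma-\gamma}$.

In both cases the dimension is at most $d^\gamma L^{12}$.

A coordinate of level $v\in[0,1]$ is counted when $v$ lies in the cyclic interval $[\sigma,\sigma+\gamma]$ modulo 1. A coordinate of level $v>1$ is counted when $\sigma>1-\gamma$. Either event has probability $\gamma$, so
$$\mathbf E\|F(x)-F(y)\|\ge(\gamma-O(\eta))\|z\|.$$
Claim 1 gives a single nonexpansive map with this lower bound. Claim 2 extends the conclusion to arbitrary $X$, in $O(d^\gamma L^{13})$ dimensions.

Take $\gamma=1/D+C\eta$ for a large absolute constant $C$. The distortion is then at most $D$, and the dimension is at most $d^{1/D}n^{O(\eta)}$. If this $\gamma$ is at least 1, the identity map already meets the bound. □

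The theorem can be applied to the image of any earlier embedding.

**Corollary 2.6.** *If an $n$-point metric embeds into $\ell_1^k$ with distortion $D_0$, then for every $D\ge1$ it embeds into $k^{1/D}n^{O(\eta)}$ dimensions with distortion $D_0D$.*

For example, start from the $O(n/\varepsilon^2)$ bound of Newman and Rabinovich with $\varepsilon=\eta$. It follows that $n^{1/D+o(1)}$ dimensions suffice for $n$ points of $\ell_1$ at any fixed distortion $D>1$.

## 3. Some Point Sets Require the $D$th Root

**Theorem 3.1.** *Let $m\ge4$ and $M\ge1$ be integers and let $d=m^M$. There is a set of at most $d^m$ points in $\{0,1\}^d$ such that, for every $D\ge1$, any embedding into $\ell_1^k$ with distortion $D$ has*
$$k+1\ge d^{(1-\varepsilon)/D},\qquad\text{where }\varepsilon=\frac{2\ln(D\ln m)+5}{\ln m}.$$

### 3.1. The Point Set

An *edge of generation $b$* will be a pair $u\le v$ in $\{0,1\}^d$ that differs in $m^{M-b}$ coordinates. The only edge of generation 0 joins the all-zero vector to the all-one vector.

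Given an edge $(u,v)$ of generation $b<M$, split the coordinates where its ends differ into $m$ equal blocks. For $A\in\{0,1\}^m$, let $u_A$ be $u$ with the blocks indexed by $A$ switched to 1. The points $u_A$ form a scaled $m$-cube. Its $m2^{m-1}$ edges are the *children* of $(u,v)$, and they have generation $b+1$.

Let $X$ consist of the endpoints of all edges. Each point is an endpoint of an edge of generation $M$, so $|X|\le(m2^m)^M\le d^m$.

### 3.2. An Inequality on the Cube

For a function $f$ on $\{0,1\}^m$, let $\partial_if(A)$ be its value with $A_i$ set to 1 minus its value with $A_i$ set to 0. We write $\mathbf E[Y;\mathcal E]$ for $\mathbf E[Y\mathbf 1_{\mathcal E}]$. The following lemma says that small derivatives contribute little to the distance between random points.

**Lemma 3.2.** *Let $A,A'\in\{0,1\}^m$ have independent bits, each equal to 1 with probability $p$. Put $\nu=p(1-p)$. For every $f:\{0,1\}^m\to\mathbb R$ and $\theta>0$,*
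$$\mathbf E|f(A)-f(A')|\le2\nu\sum_i\mathbf E\big[|\partial_if(A)|;\ |\partial_if(A)|>\theta\big]+2\Big(\nu\theta\sum_i\mathbf E|\partial_if(A)|\Big)^{1/2}.$$

*Proof.* Changing one bit at a time gives
$$f(A)-f(A')=\sum_i(A_i-A_i')Y_i,\qquad Y_i=\partial_if(A_{<i},A'_{>i}).$$
Here $Y_i$ has the law of $\partial_if(A)$ and is independent of $(A_i,A_i')$. Since $\mathbf E|A_i-A_i'|=2\nu$, the terms with $|Y_i|>\theta$ give the first summand.

Let $Y_i'=Y_i\mathbf 1\{|Y_i|\le\theta\}$. The remaining terms add up to
$$\sum_i(A_i-p)Y_i'-\sum_i(A_i'-p)Y_i'.$$
This is a forward and backward martingale decomposition, as in Naor et al. [2006]. Given $A'$, the first sum is a martingale in increasing $i$. Given $A$, the second is a martingale in decreasing $i$. Each has second moment $\nu\sum_i\mathbf E(Y_i')^2\le\nu\theta\sum_i\mathbf E|Y_i|$. This gives the second summand. □

### 3.3. Proof of Theorem 3.1

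We may assume $\varepsilon<1$. Let $F:X\to\ell_1^k$ be nonexpansive and contract by at most $D$. The *slope* of an edge $(u,v)$ is the vector $a=(F(v)-F(u))/\|v-u\|$, so $\|a\|\le1$. Put $\kappa=1/k$ and
$$\varphi(t)=(|t|+\kappa)\ln(1+|t|/\kappa)-|t|,\qquad\Psi(a)=\sum_{j=1}^k\varphi(a_j).$$
The function $\varphi$ is convex, and $0\le\varphi(t)\le|t|\ln(1+k|t|)$. Every slope therefore satisfies
$$0\le\Psi(a)\le\ln(k+1).\tag{5}$$
We show that every edge of generation less than $M$ has a child on which $\Psi$ is substantially larger.

Fix such an edge, with slope $a$, and let $f(A)=F(u_A)/\|v-u\|$. Choose $p\in[0,1]$ and $i\in[m]$ uniformly, and let $A$ have independent bits with mean $p$. The child at $A$ in direction $i$ has slope $a'=m\,\partial_if(A)$. The derivative of $\mathbf E[f(A)\mid p]$ in $p$ is $\sum_i\mathbf E[\partial_if(A)\mid p]$. Integrating over $p$ gives $\mathbf Ea'=a$.

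Let $\tau=1/(20D^2\ln^2m)$. Call coordinate $j$ *steep* if $|a'_j|>\tau m(|a_j|+\kappa)$, and let $\Lambda=\sum_{j\text{ steep}}|a'_j|$. For fixed $p$, the distortion bound gives $\mathbf E\|f(A)-f(A')\|\ge2\nu/D$.

Apply Lemma 3.2 to each $f_j$ with $\theta_j=\tau(|a_j|+\kappa)$, and sum over $j$. We have $\sum_j\theta_j\le2\tau$ and $\sum_{i,j}|\partial_if_j(A)|\le1$. Cauchy–Schwarz then gives
$$\frac{2\nu}{D}\le2\nu\,\mathbf E[\Lambda\mid p]+2\sqrt{2\tau\nu}.$$
Since $\int_0^1(p(1-p))^{-1/2}dp=\pi$,
$$\mathbf E\Lambda\ge\frac1D-\pi\sqrt{2\tau}\ge\frac1D\Big(1-\frac1{\ln m}\Big).\tag{6}$$

For real $t$ and $t'$, the quantity $\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)$ is nonnegative. It does not increase when $t,t'$ are replaced by their absolute values, so it is at least
$$(|t'|+\kappa)\ln\frac{|t'|+\kappa}{|t|+\kappa}-|t'|+|t|.$$
The assumption $\varepsilon<1$ gives $\tau m>e$. For a steep coordinate, the last expression at $t=a_j$, $t'=a'_j$ is therefore at least $|a_j'|\ln(\tau m/e)$. The linear terms have mean zero because $\mathbf Ea'=a$. By (6),
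$$\mathbf E\Psi(a')-\Psi(a)\ge\frac1D\Big(1-\frac1{\ln m}\Big)\big(\ln m-2\ln(D\ln m)-4\big)\ge\frac{(1-\varepsilon)\ln m}{D}.$$
Some child gains at least this much. Following such children for $M$ generations and using (5) gives $\ln(k+1)\ge(1-\varepsilon)(\ln d)/D$. □

For general $d\ge m$, use the largest power of $m$ not exceeding $d$ and pad with zeros. The bound becomes $k+1\ge(d/m)^{(1-\varepsilon)/D}$.

Let $k(n,d,D)$ be the least $k$ such that every set of at most $n$ points in $\ell_1^d$ embeds into $\ell_1^k$ with distortion $D$. Theorems 2.1 and 3.1 together give the following.

**Corollary 3.3.** *Fix $D\ge1$. For every fixed $m$, we have $k(d^m,d,D)\le d^{1/D+o(1)}$, and no exponent below $1/D$ works for all $m$. If $m=m(d)\to\infty$ and $m=o((\ln\ln d)^{1/4})$, then*
$$k(d^m,d,D)=d^{1/D+o(1)}.$$

## 4. Stretch Matters Only for the Pairs Being Preserved

Sampling a random function gives a nonexpansive map when its stretch is limited on every pair. Truncation lets us drop this requirement for the pairs whose distances need not be preserved.

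**Theorem 4.1.** *Let $(X,\Delta)$ be an $n$-point metric space and let $s\ge1$. Let $f:X\to\mathbb R$ be a random function with $\mathbf E|f(x)-f(y)|\le\Delta(x,y)$ for all pairs. There is a nonexpansive $F:X\to\ell_1^k$, with $k\le s\,n^{O(\eta)}$, such that every pair satisfies*
$$\|F(x)-F(y)\|\ge\mathbf E\big[|f(x)-f(y)|;\ |f(x)-f(y)|\le s\Delta(x,y)\big]-O(\eta)\Delta(x,y).$$

*Proof.* Let $\xi_{xy}=|f(x)-f(y)|/\Delta(x,y)$, and let $\bar\xi$ be its average over all pairs. Put $\Theta=(1+\bar\xi)/\mathbf E(1+\bar\xi)$. Then $\Theta\ge1/2$ and $\xi_{xy}/\Theta\le n^2$.

Draw $d=n^3$ independent samples from the law of $f$ reweighted by $\Theta$. Use the sampled functions $f/(d\Theta)$ as the coordinates of a map into $\ell_1^d$, and let $z$ denote the difference of the images of $x$ and $y$. Apply Bernstein's inequality to $\xi_{xy}/\Theta$ and to $\xi_{xy}\mathbf 1\{\xi_{xy}\le s\}/\Theta$. Some outcome then has both of the following properties for all pairs, where $\delta=\Delta(x,y)$.

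- $\|z\|\le(1+\eta)\delta$.
- The set $W=\{i:|z_i|\le2s\delta/d\}$ satisfies $\sum_{i\in W}|z_i|\ge\big(\mathbf E[\xi_{xy};\xi_{xy}\le s]-\eta\big)\delta$.

Decompose the image by Claim 2. On each tame piece, apply Lemma 2.4 with $\alpha=\min(1,2s/(\eta d))$ and $w=\alpha dL$, and then apply Claim 1. This gives nonexpansive maps $F_j$ into $s\,n^{O(\eta)}$ dimensions.

Suppose $\|z^{(j)}\|\ge\eta\delta$. Then every $i\in W$ has $|z_i^{(j)}|\le\alpha\|z^{(j)}\|$. Also $\alpha/w=1/(dL)$, so the coordinates below the retained interval carry at most a $1/L$ fraction of $\|z^{(j)}\|$. Hence $F_j$ separates the pair by at least
$$\sum_{i\in W}|z_i^{(j)}|-O(\eta)\|z^{(j)}\|.$$
By part 1 of Claim 2, the indices with $\|z^{(j)}\|<\eta\delta$ have total norm $O(\eta)\delta$. Combine the $F_j$ by part 2 of Claim 2 and divide by $1+\eta$. □

**Corollary 4.2.** *Let $X\subset\ell_1^d$ have $n$ points. In each of the following cases there is a nonexpansive $F:X\to\ell_1^k$ with the stated property.*

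1. *Given a linear subspace $V$ of dimension $t\ge1$, we can take $k\le t\,n^{O(\eta)}$ and retain a $1-O(\eta)$ fraction of every distance with $x-y\in V$. This covers all distances among any $t+1$ chosen points.*
2. *Given $r>0$ and $\Phi\ge1$, we can take $k\le\Phi\,n^{O(\eta)}$ and retain a $1-O(\eta)$ fraction of every distance in $[r,\Phi r]$.*
3. *Given a probability distribution on $X$, we can take $k\le n^{O(\eta)}$ and have $\mathbf E\|F(x)-F(y)\|\ge(1-O(\eta))\,\mathbf E\|x-y\|$ for independent samples $x,y$.*

*Proof.* For (1), Auerbach's lemma gives a basis $e_1,\dots,e_t$ of unit vectors of $V$ in which every $z\in V$ has coefficients at most $\|z\|$ in absolute value. Choose coordinate $i$ with probability $\pi_i=t^{-1}\sum_l|e_{l,i}|$ and set $f(x)=x_i/\pi_i$. This function is nonexpansive in expectation. For $z\in V$, it preserves $\|z\|$ in expectation and has stretch at most $t$. Apply Theorem 4.1 with $s=t$.

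For (2) and (3), let $\hat x$ be the set of $(i,\tau)$ with $\tau$ between $0$ and $x_i$. Then $|\hat x\triangle\hat y|=\|z\|$. Take a Poisson process of intensity $1/R$ on $[d]\times\mathbb R$, and let $f(x)$ be $R$ times the number of its points in $\hat x$.

Now $f(x)-f(y)=R(N_1-N_2)$, where $N_1,N_2$ are independent Poisson variables with means $|\hat x\setminus\hat y|/R$ and $|\hat y\setminus\hat x|/R$. In particular $\mathbf E|f(x)-f(y)|\le\|z\|$. We also have
$$|N_1-N_2|\ge N_1+N_2-2N_1N_2,\qquad\mathbf E(f(x)-f(y))^2\le R\|z\|+\|z\|^2.$$
So the truncated expectation in Theorem 4.1 is at least
$$\|z\|-\frac{2\,|\hat x\setminus\hat y|\,|\hat y\setminus\hat x|}{R}-\frac{R+\|z\|}{s}.$$

For (2), take $R=\Phi r/\eta$ and $s=\Phi/\eta^2$, and bound both set differences by $\|z\|$. The loss is $O(\eta)\|z\|$ whenever $r\le\|z\|\le\Phi r$.

For (3), let $\bar\delta=\mathbf E\|x-y\|$, which we may assume is positive. Move the origin to a point of $X$ for which $\mathbf E\|x\|\le\bar\delta$. Take $R=\bar\delta/\eta$ and $s=\eta^{-2}$, and bound the two set differences by $\|x\|$ and $\|y\|$. The expected loss is $O(\eta)\bar\delta$. □

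Composing with Theorem 2.1 replaces $t$ and $\Phi$ by $t^{1/D}$ and $\Phi^{1/D}$, at the cost of a further factor $D$ in the retained distances.

## 5. Conclusions

For polynomially many points in $\ell_1^d$, distortion $D$ allows $d^{1/D+o(1)}$ dimensions, and no smaller exponent works for all polynomials. Two questions remain.

The first is the tradeoff in terms of $n$ alone. Let $\gamma(D)$ be the infimum of the exponents $\gamma$ such that, for large $n$, all $n$-point subsets of $\ell_1$ embed with distortion $D$ into $n^\gamma$ dimensions. Then $\Omega(1/D^2)\le\gamma(D)\le1/D$ for $D>1$. Corollary 2.6 shows that $D\gamma(D)$ is nonincreasing. Hence either $\gamma(D)\sim c/D$ for some $c>0$, or $\gamma(D)=o(1/D)$. Our lower bound does not decide between these, because each cube spends $2^m$ points on $m$ coordinates.

The second is the factor $n^{O(\eta)}$, whose exponent tends to zero very slowly. It arises because a cut has $2^N$ possible patterns on a chart of $N$ points, which forces the charts to be tiny. A truncation using fewer classes would extend the $D$th root bound to many more points.
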